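# Tracking online SGD on Gaussian mixtures: Non-commuting covariances can force exponentially many order parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Online stochastic gradient descent (SGD) on a Gaussian mixture obeys closed equations for a small set of order parameters when the clusters share a covariance, or when their covariances commute. We show that, in the worst case, lifting this restriction has an exponential cost. Our example has one ReLU neuron and two centred Gaussians with bounded covariances, one diagonal and one tridiagonal. In large dimension $D$, predicting its mean-squared test error after $TD$ steps, to accuracy $0.06$ and for all learning-rate schedules, requires $e^{\Omega(T)}$ continuous order parameters and $e^{\Omega(T)}$ bits of information about the mixture. With a larger but fixed number of clusters and a warm start, the same holds for constant learning rates. Conversely, as long as the weights stay bounded and the local fields stay non-degenerate, $e^{O(T)}$ order parameters always suffice, and $O(T)$ suffice for a shared covariance.

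## 1 Introduction

Much of the theory of learning in small two-layer neural networks (2LNN) rests on a reduction of dimension. As $D\to\infty$, a few overlaps of the weights follow deterministic equations and determine the test error (Saad & Solla, 1995). The overlaps are defined once, and the learning rate enters only as a parameter of the equations. One can therefore compare learning rates, or optimise a whole schedule, without returning to the data (Saad & Rattray, 1997).

Refinetti, Goldt, Krzakala & Zdeborová (2021) carried this programme over to Gaussian mixture classification. Their model gives each cluster its own covariance, but their equations assume a common one, whose spectrum indexes the order parameters. To treat a mixture fitted to FashionMNIST, they replace the class covariances by their average. Collins-Woodfin & Seroussi (2025) later obtained exact SGD dynamics for class-dependent covariances that commute.

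This leaves open whether general mixtures with $O(1)$ clusters have a description of comparable size, perhaps in terms of quite different order parameters. We prove that they do not.

### 1.1 Main contributions

We study the prediction mean-squared error (pmse) after $TD$ steps, with $D\to\infty$ before $T\to\infty$. Order parameters may be any continuous functions of the weights. They may depend on the mixture, but not on the learning rate.

(i) For two centred Gaussians and one ReLU neuron, predicting the pmse under all learning-rate schedules can require $e^{\Omega(T)}$ order parameters. From a random start, it can require $e^{\Omega(T)}$ bits about the mixture, whatever form the theory takes (Theorem 2).

(ii) Both bounds hold for constant learning rates, if we allow a fixed number of further clusters and an initial overlap with one cluster mean. The mixture can then be chosen so that training succeeds on any prescribed subset of $e^{\Omega(T)}$ given learning rates and fails on the rest (Theorem 3).

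(iii) The exponent has the right order. For runs with bounded weights and non-degenerate local fields, $e^{O(T)}$ order parameters suffice. This drops to $O(T^r)$ for $r$ commuting covariances and to $O(T)$ for a shared one (Theorem 1).

### 1.2 A paradigmatic example

We first describe the mechanism informally. Take two centred Gaussians with covariances $\Omega_1,\Omega_2$. Up to weight decay and a positive factor, the drift of the weight vector is
$$\dot W=(\Omega_1-\vartheta(t)\,\Omega_2)W .$$
The scalar $\vartheta$ depends on the size of the network's output. That size responds to the noise of SGD, so the learning rate steers $\vartheta$.

If the two matrices commute, the propagator of this equation sees only $\int\vartheta\,dt$. If they do not, it can see the order in which $\vartheta$ visits different values. On a block of $n$ coordinates, we arrange that
$$\Omega_1-\vartheta\,\Omega_2=\text{scalar}-\Lambda\,\mathrm{diag}\big((\vartheta-\vartheta_{s_j})^2\big)_{j\le n}+\text{weak coupling of neighbours}.$$
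Weight grows fastest in this block when $\vartheta$ visits $\vartheta_{s_1},\dots,\vartheta_{s_n}$ in turn, because it can then move along the block and always sit on a favourable coordinate. The block is a combination lock with key $s$.

Exponentially many locks fit side by side in the same two matrices. A run of length $O(n)$ amplifies the weight in one of them to macroscopic size and leaves the others negligible. A description that serves all schedules must keep track of every lock.

### 1.3 Further related work

**Dynamics with structured inputs.** Yoshida & Okada (2019) use overlaps weighted by powers of one covariance, and Goldt et al. (2020) use spectral densities. Collins-Woodfin et al. (2024) give a rigorous resolvent formulation. Theorem 1 is a routine extension of these ideas to products of several matrices, included to calibrate the lower bounds.

**Summary statistics.** Ben Arous, Gheissari & Jagannath (2022) give general conditions under which finitely many statistics have closed limiting dynamics, and apply them to isotropic mixtures. The closest work to ours is that of Collins-Woodfin & Seroussi (2025). These papers prove that certain descriptions suffice. We know of no earlier lower bound that applies to every continuous choice of order parameters.

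**Sensitivity to hyperparameters.** Sohl-Dickstein (2024) observed fractal boundaries between successful and unsuccessful learning rates. Sensitivity alone does not imply our results, since a chaotic system can have very few variables.

**Tools.** Combination locks go back to Moore (1956). Counting continuous measurements with an arbitrary decoder is in the spirit of the nonlinear widths of DeVore, Howard & Micchelli (1989). Appendix D uses the simulation of iterated maps by ODEs of Branicky (1995) and the ridge approximation of Barron (1993).

## 2 Closed equations for GM classification

### 2.1 Setup

Cluster $\alpha\in\{1,\dots,r\}$ has probability $p_\alpha$, label $y_\alpha=\pm1$ and law $\mathcal N(m_\alpha,\Omega_\alpha)$ on $\mathbb R^D$. The network is $\phi(x)=v\cdot g(\lambda)$, with local fields $\lambda=W^\top x\in\mathbb R^K$. Our $W$ and $m_\alpha$ are the weights and means of Refinetti et al. divided by $\sqrt D$. The test error is $\mathrm{pmse}=\mathbb E(\phi(x)-y)^2$.

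**Training.** Let $\ell=\frac12(v\cdot g(\lambda)-y)^2$. Step $N$ takes place at time $t=N/D$, uses a fresh sample, and updates both layers:
$$W\leftarrow W-\frac{\eta(t)}D\big(x\nabla_\lambda\ell^\top+\kappa W\big),\qquad v\leftarrow v-\frac{\eta(t)}D\big(\nabla_v\ell+\kappa v\big).$$
Schedules $\eta(t)$ are piecewise constant. A *random start* has i.i.d. $\mathcal N(0,\sigma_0^2/D)$ entries in $W$ and a given value of $v$.

A run is *$R$-regular* as long as $\|W\|_F+|v|\le R$ and $W^\top\Omega_\alpha W\succeq I/R$ for every $\alpha$.

### 2.2 Theory for general covariances

**Statics.** In cluster $\alpha$, the local fields are Gaussian with mean $M_\alpha=W^\top m_\alpha$ and covariance $Q_\alpha=W^\top\Omega_\alpha W$. These moments and $v$ determine the pmse and the coefficients
$$b_\alpha=p_\alpha\mathbb E_\alpha\nabla_\lambda\ell,\qquad a_\alpha=\partial b_\alpha/\partial M_\alpha,\qquad c_\alpha=p_\alpha\mathbb E_\alpha\nabla_\lambda\ell\,\nabla_\lambda\ell^\top,\qquad e=\mathbb E\nabla_v\ell .$$

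**Dynamics.** For a word $\omega=\alpha_1\cdots\alpha_k$ with reversal $\bar\omega$, put
$$\Omega_\omega=\Omega_{\alpha_1}\cdots\Omega_{\alpha_k},\qquad M_{\omega,\beta}=W^\top\Omega_\omega m_\beta,\qquad Q_\omega=W^\top\Omega_\omega W.$$
The equations of motion are $\dot v=-\eta(e+\kappa v)$ and
$$\begin{aligned}
\dot M_{\omega,\beta}&=-\eta\sum_\alpha\big(b_\alpha\, m_\alpha^\top\Omega_\omega m_\beta+a_\alpha M_{\alpha\omega,\beta}\big)-\eta\kappa M_{\omega,\beta},\\
\dot Q_\omega&=-\eta\sum_\alpha\big(b_\alpha M_{\bar\omega,\alpha}^\top+M_{\omega,\alpha}b_\alpha^\top+a_\alpha Q_{\alpha\omega}+Q_{\omega\alpha}a_\alpha\big)-2\eta\kappa Q_\omega+\eta^2\sum_\alpha c_\alpha\frac{\operatorname{tr}\Omega_{\omega\alpha}}D .
\end{aligned}\tag{1}$$
We truncate them at length $L$ by setting the order parameters of longer words to zero.

**Theorem 1.** *Fix $K,r$ and $R\ge1$, and let $g$ be ReLU or erf. Assume $|m_\alpha|,\|\Omega_\alpha\|,\eta(t),\kappa\le R$. There is $C$ such that the following holds for $T\ge1$, $0<\varepsilon<1$ and $L=\lceil C(T+\log(1/\varepsilon))\rceil$. With probability tending to one as $D\to\infty$, the truncated equations give the pmse within $\varepsilon$ up to time $T$, for as long as the run is $R$-regular. Their initial values, and the constants $m_\alpha^\top\Omega_\omega m_\beta$ and $\operatorname{tr}\Omega_{\omega\alpha}/D$, are needed only to $O(L)$ bits each.*

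The proof is in Appendix A. For a random start, possibly shifted by a multiple of a cluster mean, the initial values are themselves determined by constants of these two kinds.

## 3 Lower bounds on the size of a theory

From now on $K=1$ and $g(\lambda)=\max(\lambda,0)$. We say that a run *succeeds* if $\mathrm{pmse}(T)<0.86$ with probability at least $0.99$. It *fails* if $\mathrm{pmse}(T)>0.99$ with probability at least $0.99$.

The zero predictor has pmse $1$. On two equiprobable centred classes, no single neuron goes below $1-1/(2\pi)\approx0.841$, by Eq. (3) below.

### 3.1 Two Gaussians

**Theorem 2.** *There are constants $R,\kappa,\sigma_0,v(0)>0$ such that, for every large $n$, there are a time $T\le Rn$ and a list of $2^n$ schedules with values in $[1/R,R]$ with the following properties for all sufficiently large $D$.*

*Consider equiprobable mixtures of $\mathcal N(0,\Omega_1)$, labelled $+1$, and $\mathcal N(0,\Omega_2)$, labelled $-1$. Here $\Omega_1$ is tridiagonal, $\Omega_2$ is diagonal, and both spectra lie in $[1/R,R]$.*

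*(a) For every subset of the list, there is such a mixture on which SGD from a random start succeeds for the schedules in the subset and fails for the others.*

*(b) There is one such mixture with the following property. For every continuous $\Psi:\mathbb R^D\to\mathbb R^m$ with $m<2^n$, there are initial weights $W,W'$ with $\Psi(W)=\Psi(W')$, and a schedule in the list that succeeds from $W$ and fails from $W'$.*

*All these runs are $R$-regular up to time $T$ with probability tending to one.*

Part (b) rules out every continuous choice of fewer than $2^n$ order parameters, whatever equations they obey.

Part (a) needs no continuity. It gives $2^{2^n}$ mixtures, any two of which must be told apart by a theory accurate to $0.06$. Such a theory needs $2^n$ bits about the mixture. This applies equally to theories with memory kernels or integral equations.

### 3.2 Constant learning rates

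One might suspect that the difficulty comes from the many free parameters of a schedule. A single parameter is enough.

**Theorem 3.** *There is a fixed number of clusters $r$ for which the conclusions of Theorem 2 hold with a list of $2^n$ constant learning rates. The means have norm at most $R$. The covariances have spectra in $[1/R,R]$, and all are diagonal except one, which is tridiagonal. In part (a), the random start is shifted by half the mean of one fixed cluster.*

Refinetti et al. likewise initialise their equations with a non-zero overlap with the means. In our construction, the extra clusters make SGD read off successive digits of its own learning rate and present them to the locks.

Appendix B constructs the locks. Appendices C and D complete the proofs of Theorems 2 and 3.

## 4 Shared vs class-dependent covariances

Counting the distinct products $\Omega_\omega$ in Theorem 1 gives the following picture for regular runs, at any fixed accuracy of at most $0.06$.

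| Covariances | Order parameters | Bits about the mixture |
|---|---|---|
| shared | $O(T)$ | $O(T^2)$ |
| $r$ commuting | $O(T^r)$ | $O(T^{r+1})$ |
| general, worst case | $e^{\Theta(T)}$ | $e^{\Theta(T)}$ |

The constants in the last row's upper and lower exponents do not match. Our mixtures are finely tuned, and we make no claim about typical covariances, convex losses or the classification error.

Some independence from the learning rate is indispensable. Otherwise the expected final error would itself be an order parameter.

## A Deriving the equations of motion

### A.1 Proof of Theorem 1

On the regular region, the pmse and the coefficients are smooth in $(M_\alpha,Q_\alpha,v)$, because the Gaussian densities are non-degenerate and the integrands grow polynomially. We extend them from this compact region to bounded Lipschitz functions, and use the extensions in the truncated system.

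Gaussian integration by parts gives
$$p_\alpha\mathbb E_\alpha[x\nabla_\lambda\ell^\top]=m_\alpha b_\alpha^\top+\Omega_\alpha Wa_\alpha .$$
Also, $x^\top\Omega_\omega x=\operatorname{tr}\Omega_{\omega\alpha}+O(\sqrt D)$ in $L^2$ under cluster $\alpha$. So each statistic has a conditional mean increment equal to $1/D$ times its drift in (1), up to $O(D^{-3/2})$. The increments have second moment $O(D^{-2})$. Stop the process when regularity ends. By Doob's inequality, the finitely many martingale parts tend to zero in probability, uniformly on $[0,T]$.

Let $E(t)$ be the largest discrepancy between SGD and the truncated system, with weight $(2R)^{-|\omega|}$ on the word $\omega$ and weight one on $v$. The true statistics are at most $R^{|\omega|+2}$. Hence the discarded terms contribute $O(2^{-L})$, and so does rounding the inputs to precision $2^{-L}$. Writing differences of products as $\hat a\hat Q-aQ=\hat a(\hat Q-Q)+(\hat a-a)Q$ gives
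$$E(t)\le C2^{-L}(1+t)+C\int_0^tE+o_{\mathbb P}(1),$$
with $C$ independent of $L$. Grönwall's inequality finishes the proof. ∎

### A.2 Block mixtures

Let $K=1$, and split
$$\mathbb R^D=\mathbb R^d\oplus\bigoplus_i\big(\mathbb R^{n_i}\otimes\mathbb R^{D_i}\big),\qquad D_i/D\to f_i>0,\qquad \sum_i n_if_i=1 .$$
A *block mixture* has its means in $\mathbb R^d$ and covariances $\Omega^0_\alpha\oplus\bigoplus_i(\Omega_\alpha^i\otimes I)$.

Let $u\in\mathbb R^d$ and $W_i\in\mathbb R^{n_i\times D_i}$ be the components of $W$, and put $Z_i=W_iW_i^\top$. For a *scalar* block, $n_i=1$, we write $\rho_i$ for $Z_i$. Then $M_\alpha=u\cdot m_\alpha$ and $Q_\alpha=u^\top\Omega^0_\alpha u+\sum_i\operatorname{tr}(\Omega^i_\alpha Z_i)$. The computation in A.1 gives the finite system
$$\begin{aligned}
\dot u&=-\eta\Big(\sum_\alpha(b_\alpha m_\alpha+a_\alpha\Omega_\alpha^0u)+\kappa u\Big),\qquad \dot v=-\eta(e+\kappa v),\\
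\dot Z_i&=\eta(H_iZ_i+Z_iH_i)+\eta^2f_i\sum_\alpha c_\alpha\Omega^i_\alpha,\qquad H_i=-\sum_\alpha a_\alpha\Omega_\alpha^i-\kappa I .
\end{aligned}\tag{2}$$
A random start gives $u(0)=0$ and $Z_i(0)=\sigma_0^2f_iI$.

By the same Doob–Grönwall argument, SGD converges in probability to the solution of (2) on $[0,T]$. The convergence is uniform over solutions that stay in a compact set on which all $Q_\alpha>0$. We may therefore work with (2) from now on.

For a centred cluster, put $o_\alpha=v\sqrt{Q_\alpha}$ and $c_*=\sqrt{2/\pi}$. Direct integration gives
$$\mathbb E_\alpha(\phi-y)^2=1-y_\alpha c_*o_\alpha+\frac{o_\alpha^2}2,\qquad a_\alpha=\frac{p_\alpha v^2}2\Big(1-\frac{y_\alpha c_*}{o_\alpha}\Big).\tag{3}$$

## B Adding locks to a mixture

Let $A=2^{20}$. A *base* consists of:

- a block mixture with scalar blocks and positive definite diagonal covariances;
- a weight decay $\kappa>0$ and an initial state with $\rho_i(0)=\sigma_0^2f_i$;
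- for each large $n$, a time $T=\Theta(n)$ and a schedule for each *key* $s\in[A]^n$, with values in a fixed compact subset of $(0,\infty)$.

Its runs must satisfy two conditions, with constants independent of $n$ and $s$.

**(B1)** Clusters 1 and 2 are centred, have labels $+1$ and $-1$, and have equal probabilities of at least $0.499$. For some $v_*>0$, all runs stay in a compact set on which
$$\rho_i>0,\qquad |v/v_*-1|\le0.01,\qquad o_1,o_2\le0.001,\qquad |\mathrm{pmse}-1|\le0.005 .$$

By (3), $a_1<0<a_2$. Put $\vartheta=a_2/|a_1|$, and let $d\mu_s=\eta|a_1|\,dt$ along run $s$.

**(B2)** There are $h,\gamma>0$ and positive levels $\vartheta_1,\dots,\vartheta_A$, pairwise at least $\gamma$ apart, with the following property. For each run $s$, the interval $[0,T]$ splits into consecutive slots $I_1,\dots,I_n$ with
$$\mu_s(I_j)\ge h,\qquad \sum_j\int_{I_j}(\vartheta-\vartheta_{s_j})^2d\mu_s\le\frac{\gamma^2hn}{400}.$$

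**Proposition 4.** *Given a base, one can add blocks so that conclusions (a) and (b) of Theorem 2 hold for $2^n$ of its schedules, with regular runs. In (a), the random start is shifted by the base's $u(0)$. The means and cluster probabilities are unchanged, the spectra stay in a fixed compact subset of $(0,\infty)$, and only $\Omega_1$ ceases to be diagonal, becoming tridiagonal.*

We choose a large constant $\Lambda_0$, then a large constant $\Lambda$, and then take $n$ large. Constants $c,C$ do not depend on $\Lambda$ or $n$. Constants $C_\Lambda$ may depend on $\Lambda$.

### B.1 Choosing the keys

There is a set of $4^n$ keys in which every ordered pair $s\ne s'$ satisfies:

$(\ast)$ If $i_1,\dots,i_n\in[n]$ and $\sum_j|i_{j+1}-i_j|\le2n$, then $s'_{i_j}\ne s_j$ for at least $n/2$ values of $j$.

To see this, draw the keys independently and uniformly. There are at most $n2^n\binom{3n}{n}\le n16^n$ admissible sequences. Each violates $(\ast)$ with probability at most $2^nA^{-n/2}=2^{-9n}$. A union bound over at most $16^n$ pairs gives a failure probability of at most $n2^{-n}<1$.

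### B.2 The locks

Let $B=\max_k\vartheta_k$ and $\Gamma=\Lambda\gamma^2h$. Let $\Theta_s=\mathrm{diag}(\vartheta_{s_1},\dots,\vartheta_{s_n})$, and let $J$ be the adjacency matrix of the path on $n$ vertices. Lock $s$ is the block
$$\Omega_1^s=\Lambda(\Lambda_0I-\Theta_s^2)+e^{-\Gamma/5}J,\qquad \Omega_2^s=\Lambda\big((2B+1)I-2\Theta_s\big),\qquad \Omega_\alpha^s=I\quad(\alpha>2).$$
For large $\Lambda_0$, all these spectra lie in $[1,C_\Lambda]$. Substitution in (2) gives
$$\begin{aligned}
H_s&=\beta I+|a_1|\big(e^{-\Gamma/5}J-\Lambda(\vartheta I-\Theta_s)^2\big),\\
\beta&=\Lambda|a_1|\big(\Lambda_0-(2B+1)\vartheta+\vartheta^2\big)-\sum_{\alpha>2}a_\alpha-\kappa .
\end{aligned}\tag{4}$$

Let $G_s=\int_0^T\eta\beta\,dt$, evaluated along base run $s$. For large $\Lambda_0$ we have $\Gamma n\le G_s\le C_\Lambda n$. By pigeonhole, there are $G\ge\Gamma n$ and a set $\mathcal C$ of $2^n$ of our keys with $G_s\in[G,G+1]$. Put
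$$\zeta_-=e^{-2G-\Gamma n},\qquad\zeta_+=e^{-2G+3\Gamma n/5}.$$

Add one lock for each $s\in\mathcal C$, with
$$Z_s(0)=\zeta_sI,\qquad \zeta_s\in[\zeta_-,\zeta_+],\qquad 0<f_s\le\zeta_s/\sigma_0^2 .$$
To make room, lower the fraction of the first scalar block by $n\sum_sf_s$, and lower $\rho_1(0)$ by $\sigma_0^2$ times that amount.

We measure the total weight in the locks by
$$S(t)=\Lambda\Lambda_0\sum_{s\in\mathcal C}\operatorname{tr}Z_s(t),\qquad\text{and set } S_*=(0.7/v_*)^2 .$$
Since $\zeta_+\le e^{-\Gamma n}$, $S(0)$ is exponentially small. The locks add $S(1+O(1/\Lambda_0))$ to $Q_1$. They add $O(S/\Lambda_0)$ to $Q_2$, and at most $S/\Lambda$ to each other $Q_\alpha$.

### B.3 The locks barely disturb the base

Run schedule $s\in\mathcal C$ on the enlarged mixture. Let $t_*$ be the first time at which $S=S_*$, or $T$ if there is none. Let $\Delta(t)$ be the distance of $(u,\rho,v)$ from its value in base run $s$.

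Suppose that $t\le t_*$ and that $\Delta$ is below a sufficiently small constant. For large $\Lambda_0$ we then have $o_1\le0.72<c_*$. So $-a_1$ is bounded below by a positive constant, and all coefficients are bounded, uniformly in $\Lambda_0$ and $\Lambda$. By (4), for large $\Lambda_0$, every lock has $H_{s'}\succeq c\Lambda I$. Hence
$$\dot S\ge c\Lambda S.\tag{5}$$

The base equations are Lipschitz in the state, the fractions and the added variances. Thus $\dot\Delta\le C(\Delta+S)$, while $\Delta(0)\le S(0)/\Lambda$. By (5), $S(t')\le e^{-c\Lambda(t-t')}S(t)$ for $t'\le t$. For large $\Lambda$, Grönwall's inequality gives
$$\Delta(t)\le \frac{CS(t)}\Lambda,\qquad\int_0^{t}(\Delta+S)\le\frac C\Lambda.\tag{6}$$
In particular, $\Delta$ never reaches the small constant, and (5) and (6) hold up to $t_*$.

If $t_*<T$, we continue the linear equations for the locks to time $T$, using the coefficients of base run $s$. This only increases their traces. By (6), each diagonal entry of $H_{s'}$ differs from its value on the base run by $O(1)$ in $L^1[0,T]$.

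### B.4 Only the matching lock opens

Let $U_{s'}(t,t')$ be the propagator of $\dot z=\eta H_{s'}z$, and put $U_{s'}=U_{s'}(T,0)$. We claim that
$$e^{G-\Gamma n/4}\le\|U_s\|_F\le e^{G+Cn},\qquad\|U_{s'}\|_F\le e^{G-\Gamma n/3}\quad(s'\ne s).\tag{7}$$

Expand in the off-diagonal part of (4). This writes the entries of $U_{s'}$ as sums of positive weights over nearest-neighbour paths $\pi:[0,T]\to[n]$. A jump at time $t$ contributes the factor $e^{-\Gamma/5}\eta|a_1|\,dt$. By B.3, the diagonal contributes
$$\exp\big(G-\Lambda\mathcal D(\pi)+O(1)\big),\qquad\mathcal D(\pi)=\int_0^T\big(\vartheta-\vartheta_{s'_{\pi(t)}}\big)^2d\mu_s,$$
where $\vartheta$ is taken on the base run. The jump factors of all paths with $k$ jumps sum to at most $n(Cne^{-\Gamma/5})^k/k!$. Summing over $k$ proves the upper bound for $U_s$.

*Matching lock.* Keep only the paths that start at site 1 and jump from $j-1$ to $j$ within the first $1/\Lambda$ time units of $I_j$. By (B2), they have $\Lambda\mathcal D\le\Gamma n/400+Cn$. Their total weight is at least
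$$(c/\Lambda)^n\,e^{G-\Gamma n/5-\Gamma n/400}.$$
For large $\Lambda$ this exceeds $e^{G-\Gamma n/4}$.

*Other locks.* Paths with more than $2n$ jumps have total weight at most $e^{G-2\Gamma n/5+Cn}$.

For any other path, choose a site $i_j$ visited during $I_j$, with $s'_{i_j}=s_j$ whenever this is possible. These sites have total variation at most $2n$. By $(\ast)$, there are at least $n/2$ slots in which the path never visits a site carrying the letter $s_j$. The triangle inequality in $L^2(\mu_s)$ then gives
$$\sqrt{\mathcal D(\pi)}\ge\gamma\sqrt{hn/2}-\gamma\sqrt{hn}/20 .$$
So $\Lambda\mathcal D\ge2\Gamma n/5$, and these paths also have total weight at most $e^{G-2\Gamma n/5+Cn}$. This proves (7).

All singular values of $U_{s'}(t,0)$ are at least one, so $\|U_{s'}(T,t)\|_F\le\|U_{s'}\|_F$. The source term in (2) lies between $0$ and $C_\Lambda\zeta_{s'}I$. Variation of constants gives
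$$\zeta_{s'}\|U_{s'}\|_F^2\le\operatorname{tr}Z_{s'}(T)\le C_\Lambda n\,\zeta_{s'}\|U_{s'}\|_F^2.\tag{8}$$

### B.5 The outcome of a run

On the box $[\zeta_-,\zeta_+]^{\mathcal C}$, define
$$\Phi_s(\zeta)=S(t_*)-S_*+T-t_*$$
for run $s$. If the fractions depend continuously on $\zeta$, then so does $\Phi_s$, since $S$ crosses $S_*$ transversally by (5). The following three facts hold whatever the other coordinates of $\zeta$ are.

1. **If $\zeta_s=\zeta_-$, then $\Phi_s<0$ and run $s$ fails.** By (7) and (8),
$$S(t_*)\le C_\Lambda n\big(2^ne^{-\Gamma n/15}+e^{Cn-\Gamma n}\big)\le e^{-n}.$$
So $t_*=T$. By (6) and (B1), the final pmse exceeds $0.99$.

2. **If $\zeta_s=\zeta_+$, then $\Phi_s>0$.** Otherwise $t_*=T$, and (7) and (8) give $S(T)\ge e^{\Gamma n/10}>S_*$, a contradiction.

3. **If $\Phi_s=0$, then run $s$ succeeds.** Here $t_*=T$ and $S(T)=S_*$, so $o_1\in[0.68,0.72]$. By (3), the error on cluster 1 is below $0.69$, against more than $0.999$ in the base run. The other clusters' errors change by an arbitrarily small amount when $\Lambda_0$ and $\Lambda$ are large. Since $1.005-0.499\times0.309<0.851$, the final pmse is below $0.86$.

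In cases 1 and 3 the run is $R$-regular, with $R$ independent of $n$.

### B.6 Proof of Proposition 4

We use two classical theorems about a closed $k$-dimensional box (Miranda, 1940; Hurewicz & Wallman, 1941).

- **Poincaré–Miranda.** If $k$ continuous functions are such that the $j$th is negative on the $j$th lower face and positive on the $j$th upper face, they have a common zero.
- **Lebesgue.** If a finite open cover contains each point at most $k$ times, one of its members meets two opposite faces.

(a) Take $f_s=\zeta_s/\sigma_0^2$, so that the initial state is that of a random start shifted by $u(0)$. Given a subset of $\mathcal C$, put $\zeta_s=\zeta_-$ outside it. By facts 1 and 2 and Poincaré–Miranda, the remaining coordinates can be chosen so that $\Phi_s=0$ throughout the subset. Facts 1 and 3 give the required outcomes.

(b) Fix the mixture by taking every $f_s=\zeta_-/\sigma_0^2$. For large $D$, realise the initial state by weights $W(\zeta)$ that depend continuously on $\zeta$, with $W_s=\sqrt{\zeta_s}\,[\,I_n\ \ 0\,]$.

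Cover the compact image of $\zeta\mapsto\Psi(W(\zeta))$ by open sets of diameter at most $\delta$, with multiplicity at most $m+1\le2^n$. The connected components of their preimages form an open cover of the box, with the same bound on multiplicity. Pass to a finite subcover. By Lebesgue's theorem, for some $s$ one component meets both faces $\zeta_s=\zeta_\pm$. Being connected, it also contains a zero of $\Phi_s$.

Let $\delta\to0$ along a subsequence with the same $s$. By compactness, we obtain $\zeta,\zeta'$ with
$$\Psi(W(\zeta))=\Psi(W(\zeta')),\qquad\Phi_s(\zeta)=0,\qquad\zeta'_s=\zeta_-.$$
Facts 3 and 1 apply to these two points. The convergence in A.2 is uniform on $\{\Phi_s\le0\}$, so the required $D$ does not depend on $\Psi$. ∎

## C A base with two Gaussians

Take $d=0$, one scalar block, $p_1=p_2=1/2$, $\Omega_1=4I$ and $\Omega_2=I$. Set $\sigma_0=v(0)=v_*=0.01$ and $\kappa=(c_*-5v_*^2)/4$. With $z=\sqrt\rho$, Eqs. (2) and (3) become
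$$\frac{\dot z}\eta=\frac v4(c_*-5vz)-\kappa z+\frac{\eta\chi}{2z},\qquad\frac{\dot v}\eta=\frac z4(c_*-5vz)-\kappa v,$$
where $\chi=4c_1+c_2$ is smooth and positive.

At $\eta=0$, the right-hand side vanishes at $(v_*,v_*)$. Its Jacobian there is symmetric, with eigenvalue $-5v_*^2/2$ along $(1,1)$ and $-2\kappa$ along $(1,-1)$. So for all small $\eta$, one small ball around this point is invariant, and the flow contracts it exponentially to an equilibrium $(z_\eta,v_\eta)$. Condition (B1) holds on the ball.

Implicit differentiation at $\eta=0$ gives $\partial_\eta(z_\eta v_\eta)=\chi/(5v_*^2)>0$. By (3),
$$\vartheta=\frac{2(c_*+vz)}{c_*-2vz},$$
which is strictly increasing in $vz$. Hence $A$ distinct small rates $\eta_1,\dots,\eta_A$ give distinct equilibrium levels $\vartheta_1,\dots,\vartheta_A$.

For key $s$, use the rate $\eta_{s_j}$ on $I_j=[(j-1)h_0,jh_0)$, and put $T=nh_0$. Exponential contraction bounds $\int_{I_j}(\vartheta-\vartheta_{s_j})^2d\mu_s$ independently of $h_0$, while $\mu_s(I_j)\ge ch_0$. So (B2) holds for large $h_0$. Proposition 4 now proves Theorem 2. ∎

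## D A base with a constant learning rate

### D.1 A flow that reads digits

We first define a smooth vector field $F$ on $\mathbb R^6$. Choose disjoint closed intervals $J_1,\dots,J_A\subset(0,0.2)$ and two smooth functions:

- $\psi:\mathbb R\to[-3,3]$, which vanishes at $0$ and takes the values $-3$ and $3$ at the two ends of each $J_k$;
- $\iota:\mathbb R\to[0,A]$, which equals $k$ on $J_k$.

The first two coordinates form a clock: $z=1+X_1+iX_2$ obeys $\dot z=2\pi iz+(1-|z|^2)z$. Let $g_1,g_2\ge0$ be smooth functions of $z$. On the unit circle they are supported in the first and last third of a turn respectively, and each has a large integral $K_0$ over a turn. With a parameter $\theta\in[-1,1]$, the system $\dot X=F(X)+\theta e_4$ is completed by
$$\dot X_3=g_2\,(X_4-X_3),\qquad\dot X_4=g_1\,(\psi(X_3)-X_4)+\theta,$$
$$\dot X_5=g_1\,(\iota(X_3)-X_5),\qquad\dot X_6=-X_6 .$$

**Lemma 5.** *Let $\delta$ be small. Consider curves depending continuously on $\theta$, with $X(0)=0$ and $|\dot X-F(X)-\theta e_4|\le\delta$. They satisfy $\|X\|_\infty\le A+2$ and $X_6=O(\delta)$, and each turn of the clock lasts $1+O(\delta)$.*

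*Moreover, for every finite sequence of letters $k_1,k_2,\dots$ there is a $\theta$ with the following property. Whenever the last $m$ of $k_1,\dots,k_j$ equal $k$, we have $|X_5-k|\le C(2^{-m}+\delta)$ throughout turn $j+1$.*

*Proof.* The claims about the clock and $X_6$ follow directly from their equations. Let $x_j$ be the value of $X_3$ after $j$ turns. It is continuous in $\theta$.

Consider an exact turn that starts with $|X_3|,|X_4|\le5$. During its first third, $X_3$ is frozen, and $X_4,X_5$ relax towards $\psi(x_j),\iota(x_j)$ by a factor $e^{-K_0}$. Throughout the turn, $X_4$ also drifts at speed $\theta$. During the last third, $X_3$ relaxes towards $X_4$. Solving these linear equations, and using Grönwall's inequality over one turn for the perturbation, gives
$$x_{j+1}=\psi(x_j)+c'\theta+O(e^{-K_0})+O_{K_0}(\delta),\qquad c'\in[1/3,1].$$
Choose $K_0$ and then $\delta$ so that the errors are below $0.1$. Then $|X_3|,|X_4|\le5$ again at the end of the turn, and the stated bounds follow by induction.

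As $\theta$ varies, $x_1$ covers $(0,0.2)$. Suppose that $x_j$ covers $(0,0.2)$ on some interval of $\theta$. Choose a subinterval mapped onto $J_{k_j}$, with ends mapped to ends. At these two ends, $x_{j+1}\le-1.9$ and $x_{j+1}\ge1.9$, so the induction continues.

We obtain a $\theta$ with $x_j\in J_{k_j}$ for every $j$. The relaxation of $X_5$ gives the last claim. ∎

### D.2 The clusters

Take $d=7$, with basis $e_0,\dots,e_6$, and six scalar blocks. Their initial values $\rho_i^*$ are chosen below, and determine $\sigma_0^2=\sum_i\rho_i^*$ and $f_i=\rho_i^*/\sigma_0^2$.

For a small $\varepsilon$, put $\eta_0=\varepsilon^{-5}$ and $u_i=\varepsilon^2U_i$ for $1\le i\le6$. We take $\eta$ close to $\eta_0$, and primes denote derivatives with respect to $\eta t$. We work on the region $\|U\|_\infty,\|\rho-\rho^*\|_\infty\le A+3$, with every $\rho_i^*\ge A+4$. Unspecified variances are zero for now, and unspecified labels are $+1$.

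**Anchor.** This cluster has mean $e_0$ and probability $p_0=10^{-3}$. Take $\kappa=3p_0/4$. With the anchor alone,
$$u_0'=p_0v(1-vu_0)-\kappa u_0,\qquad v'=p_0u_0(1-vu_0)-\kappa v .$$
We start at the exponentially stable equilibrium $u_0=v=1/2$, with $U=0$.

**Sensors.** A sensor for block $i$ has a fixed probability $p$, mean $\varepsilon^3k_0e_0+\varepsilon^2be_i$, and variance $\varepsilon^6$ on block $i$. By (2), it adds
$$pbv\,\mathsf N\big(k_0u_0/\sqrt{\rho_i}\big)+O(\varepsilon)$$
to $U_i'$, where $\mathsf N$ is the standard normal distribution function. Its other contributions to $(u_0,v,U,\rho)'$ are $O(\varepsilon)$.

The functions $\mathsf N(k_0/(2\sqrt\rho))$ span a dense subspace of the continuous functions on any compact positive interval. Indeed, their derivatives in $k_0$ at zero include all odd powers of $\rho^{-1/2}$. Since $b$ is arbitrary, finitely many sensors, of total probability $10^{-4}$, can add $\rho-\rho^*$ to $U'$ with any desired accuracy.

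**Heaters.** A heater for block $i$ has probability $\varepsilon^5p$, mean $k_0e_0+\varepsilon^{-2}\sum_jk_je_j$, and variance $\varsigma^2$ on block $i$. Its local field $\lambda\sim\mathcal N(k_0u_0+k\cdot U,\varsigma^2\rho_i)$ does not involve $\varepsilon$. It adds
$$\frac\eta{\eta_0}\,pf_i\varsigma^2v^2\,\mathbb E\big[(v\lambda-1)^2\mathbf 1_{\lambda>0}\big]$$
to $\rho_i'$. Its other contributions are $O(\varepsilon)$.

Scale $(k_0,k)$ by $\sqrt\varsigma$ and let $\varsigma\to0$. The expectation tends to the indicator of an arbitrary half-space in $U$, boundedly and uniformly away from its boundary. Since $p>0$ is arbitrary, sums of heaters uniformly approximate any non-negative continuous monotone function of $k\cdot U$: use a staircase with small steps at distinct positions.

It follows that heaters uniformly approximate $C+V(U)$ for any smooth $V$ and any $C\ge C_V$, where $C_V$ does not depend on the accuracy. To see this, cut $V$ off outside the region. By Fourier inversion, it is a uniform limit of sums $\sum_jA_j\cos(k^j\cdot U+\varphi_j)$ with $\sum_j|A_j|(1+|k^j|)$ bounded. On the region, each term becomes a sum of two non-negative monotone functions of $k^j\cdot U$ after adding a constant $O(|A_j|(1+|k^j|))$.

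**Clusters 1 and 2.** These are centred, have labels $+1$ and $-1$, and share the remaining probability equally. They have variance $\varepsilon^6$ on blocks 5 and 6 respectively. Their contributions to the dynamics are $O(\varepsilon)$. By (3),
$$\vartheta=(1+o(1))\sqrt{\rho_5/\rho_6},\qquad|a_1|=(1+o(1))\frac{p_1vc_*}{2\varepsilon^3\sqrt{\rho_5}}.\tag{9}$$

### D.3 Proof of Theorem 3

For $0<\nu\le1$, let $V(U)=2\kappa^2U+3\kappa\nu F(U)$. Fix $\rho_*\ge A+4$ with $2\kappa\rho_*\ge C_{V_i}$ for all $i$ and all such $\nu$. Put $\rho_i^*=\rho_*$ for $i\ne4$, take $\rho_4^*$ much larger, and set
$$\eta=\eta_0\Big(1+\frac{3\nu\theta}{2\rho_4^*}\Big),\qquad\theta\in[-1,1].$$

Choose sensors approximating $\rho-\rho^*$ and heaters approximating $2\kappa\rho^*+V(U)$. Then take $\varepsilon$ small. While $(U,\rho)$ stays in the region, stability of the anchor keeps $(u_0,v)$ within $O(\varepsilon)$ of $(1/2,1/2)$. Finally, add a small multiple of the identity to every covariance. This makes them positive definite and changes the vector field by as little as we wish.

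With errors that can be made arbitrarily small, uniformly in time and in $\theta$, we obtain
$$U'=-\kappa U+(\rho-\rho^*)+\text{error},\qquad\rho'=-2\kappa(\rho-\rho^*)+V(U)+3\kappa\nu\theta e_4+\text{error}.$$
Put $Y=\rho-\rho^*-\kappa U$ and $X=U+Y/(3\kappa)$. Both start at zero, and
$$Y'=-3\kappa Y+3\kappa\nu\big(F(U)+\theta e_4\big)+\text{error},\qquad X'=\nu\big(F(U)+\theta e_4\big)+\text{error}.$$
Given $\delta$, take $\nu$ small and then the errors much smaller than $\nu\delta$. Then $Y=O(\nu)$, and $X$ satisfies the hypothesis of Lemma 5 in the slow time $\nu\eta t$. The bound $\|X\|_\infty\le A+2$ shows that the run never leaves the region. Condition (B1) holds with $v_*=1/2$.

It remains to check (B2). Put $\vartheta_k=\sqrt{1+\kappa k/\rho_*}$. These levels were fixed before $\delta$ and $\nu$. For an integer $h_0$, let $T=2nh_0/(\nu\eta_0)$.

Given a key $s$, repeat each of its letters $h_0$ times, and continue the last letter up to length $3nh_0$. Lemma 5 supplies a value of $\theta$, and hence a constant learning rate. Let $I_j$ consist of the turns before $T$ that are assigned to $s_j$, with the initial turn included in $I_1$. Each slot has slow length at least $h_0/2$.

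Since $\rho-\rho^*=\kappa X+O(\nu)$, Lemma 5 and (9) give
$$\sum_j\int_{I_j}(\vartheta-\vartheta_{s_j})^2\,\nu\eta\,dt\le Cn(1+\delta^2h_0).$$
By (9), $\mu_s$ is a constant multiple of slow time, up to a factor depending only on $\rho_*$. So (B2) holds if $h_0$ is large and $\delta$ is small.

None of the choices defining the mixture depends on $n$. We have therefore built a base with a fixed number of clusters, and Proposition 4 proves Theorem 3. ∎
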